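# PERSISTENT PROPORTIONALITY IN MARKOV TEMPORAL ELECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Markov temporal election, each collective decision changes the decisions available later. Recent work shows that coalitions cannot always keep their exact population shares at every state, and that insisting on these shares can cost every voter a factor approaching the number $n$ of voters. We determine how much of the population shares can be kept. We show that any policy can be modified, at an arbitrarily small constant relative loss to each voter, so that after every history it lies in the fractional Core with population shares up to a logarithmic factor. The modified policy remembers one plan, occasionally recalls it, and runs in polynomial time. The optimal factor is $\Theta(\min\{H,\log(n\Gamma)\})$, where $H$ is the horizon and $\Gamma$ measures how unequal the voters' remaining stakes can become. For approval elections with deterministic transitions, we find the exact asymptotic trade-off: preserving a $1-\delta$ fraction of every voter's utility costs a factor $(1+o(1))\ln(nH)/\delta$. In classical temporal voting, the optimal factor is only $\Theta(\log\log(nH))$, exponentially smaller. Memory is necessary: Markov policies cannot beat $n/4$, even with three rounds.

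## 1 INTRODUCTION

Temporal voting asks how one electorate should make a sequence of decisions so that groups are represented in proportion to their size (Lackner, 2020; Chandak et al., 2026; Phillips et al., 2026). Anonymous (2027) introduced *Markov temporal elections*, in which the selected alternative also determines the distribution of the next state. Their benchmark is the fractional Core: no coalition should gain by switching to another policy once its utilities are scaled by its population share.

A policy maximizing Nash welfare meets this benchmark when the election begins. Later, it may ignore most of the electorate, because it has committed the remaining rounds to the winners of an earlier lottery. Anonymous (2027, Theorems 3.1 and 3.2) show that requiring the exact fractional Core at every reached state can be infeasible, and that it can be very inefficient when feasible. They therefore replace population shares by claims inherited from the initial plan. These claims can be zero for all but one voter, even at states where the others still have much to gain.

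This leaves a basic question open: *how much of its population share can every coalition be guaranteed, whatever has happened so far?* Their construction rules out only a constant factor. On the other hand, each decision to honor today's shares overrides a promise made yesterday, and such losses can compound over the rounds. We show that the right answer is logarithmic, and that attaining it costs almost no utility.

**Contributions.** We say that a policy is in the *persistent $\alpha$-Core* if, after every reached history, it is in the fractional Core with population shares up to a factor $\alpha$. Our results are as follows.

*A logarithmic factor and memory are necessary (Section 3).* Let $\Gamma$ be the largest ratio between two voters' positive stakes at a state. The persistent $\alpha$-Core can be empty unless $\alpha=\Omega(\min\{H,\log(n\Gamma)\})$. Markov policies, which suffice for all ex-ante purposes, need $\alpha\ge n/4$.

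*A logarithmic factor is sufficient (Section 4).* We give a polynomial-time rule that turns any policy into one in the persistent $O(\delta^{-1}\log(n\Gamma/\delta))$-Core while preserving a $1-\delta$ fraction of every voter's utility. Together with a simple bound of $H$, this matches the lower bound for all $n$, $H$ and $\Gamma$. With an additive error $\varepsilon$, the factor is $O(\delta^{-1}\log(H/\varepsilon))$ in every approval election, independently of the numbers of voters and states.

*The exact trade-off under deterministic transitions (Section 5).* For deterministic approval elections, the optimal factor is $(1+o(1))\ln(nH)$. If voters may lose only a fixed fraction $\delta$ of their utility, it is $(1+o(1))\ln(nH)/\delta$.

*Classical temporal voting is exponentially easier (Section 6).* With one state per round, the optimal factor is $\Theta(\log\log(nH))$.

**Related work.** We discuss the closest results and the ideas that we borrow.

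*Nash welfare, the Core, and proportional fairness.* Nash welfare yields Core outcomes for divisible public decisions (Fain et al., 2016), and approximate proportional fairness implies an approximate Core guarantee (Ebadian et al., 2024). Our closest technical precursor is Banerjee et al. (2023), who obtain logarithmic proportional fairness for public goods arriving online. They invest just enough to restore a target fairness ratio and pay for the investment with a logarithmic potential. We use this step, and our lower bound uses a summation similar to theirs. Their guarantee concerns one final allocation, and investments do not affect which goods arrive. Ours holds after every history, and each correction destroys the plan in force and may itself be destroyed later.

*Fairness and social choice in MDPs.* Blair & Larson (2026) obtain an ex-ante Core guarantee for complete trajectories. Pyne & Verma (2026) obtain approximate Core guarantees at each step of text generation, for utilities defined on that step alone. The statewise guarantee of Anonymous (2027) concerns the entire continuation but uses inherited claims. We know of no earlier approximation guarantee for continuation utilities with population shares.

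*Limited commitment.* Stability at every date is the idea behind the sequential core (Gale, 1978) and node-consistent cores (Parilina & Zaccour, 2015). Constraints on continuation utilities are known to call for history dependence (Thomas & Worrall, 1988), and Zhang et al. (2022) compute optimal policies under one such constraint per history. Random replanning appears in macroeconomics as a model of imperfect commitment (Roberds, 1987). We choose the replanning probabilities so as to protect all coalitions at once.

## 2 MARKOV TEMPORAL ELECTIONS AND THE PERSISTENT CORE

We use the model of Anonymous (2027). There are voters $N=[n]$, rounds $1,\dots,H$, and a finite set of states in each round. States in round $H+1$ are terminal. At a nonterminal state $z$, an alternative $c$ is selected from a finite nonempty set. The voters receive the utility vector $a(z,c)\in\mathbb R^n_{\ge0}$, and the next state is drawn from $P(\cdot\mid z,c)$. Round 1 has a single state; a random start is modeled by an opening round without utility.

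In an *approval election*, $a(z,c)\in\{0,1\}^n$. An election is *deterministic* if every transition is deterministic, and *classical* if it has one state per round. Vector inequalities and divisions are coordinatewise, a scalar added to a vector is added to each coordinate, and $\operatorname{avg}_i$ denotes $\frac1n\sum_{i\in N}$.

A *history* $\tau$ lists the states and alternatives so far and ends at a state. Policies may be randomized and history-dependent. For a history reached with positive probability, $V^\pi(\tau)$ is the vector of expected remaining utilities conditional on $\tau$. Its value at the start is $U(\pi)$.

A *plan* $\sigma$ is a deterministic Markov policy, and $V^\sigma(z)$ is its utility vector from $z$. The profiles attainable from $z$ by arbitrary policies form the polytope
$$K(z)=\operatorname{conv}\{V^\sigma(z):\sigma\text{ a plan}\}$$
(Derman & Strauch, 1966). Voter $i$'s *stake* at $z$ is $M_i(z)=\max_{y\in K(z)}y_i$. The *stake ratio* $\Gamma\ge1$ is the least number such that $M_i(z)\le\Gamma M_j(z)$ whenever $M_j(z)>0$.

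**Definition 2.1 (Persistent Core).** A nonempty coalition $S$ *$(\alpha,\varepsilon)$-blocks* a profile $v$ at $z$ if some $y\in K(z)$ satisfies
$$\frac{|S|}{n}\,y_i>\alpha\,(v_i+\varepsilon)\qquad\text{for every }i\in S.$$
A policy $\pi$ is in the *persistent $(\alpha,\varepsilon)$-Core* if, for every reached history $\tau$, no coalition $(\alpha,\varepsilon)$-blocks $V^\pi(\tau)$ at the last state of $\tau$. We omit $\varepsilon$ when it is zero.

The case $\alpha=1$, $\varepsilon=0$ is the requirement that Anonymous (2027) prove infeasible. To establish membership, we use the proportional-fairness ratio
$$\mathrm{PF}_z(w)=\max_{y\in K(z)}\operatorname{avg}_i\frac{y_i}{w_i},\qquad w\in\mathbb R^n_{>0}.$$
This function is convex and nonincreasing in $w$. One Bellman pass computes it together with a plan attaining it. The following standard fact is proved in Appendix A.

**Lemma 2.2.** *Let $v\ge0$, $\varepsilon>0$ and $\mathrm{PF}_z(v+\varepsilon)\le\alpha$.*

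*(i) No coalition $(\alpha,\varepsilon)$-blocks $v$ at $z$.*

*(ii) Let $\theta\in(0,1)$, and suppose $\varepsilon\le\theta M_i(z)/(\alpha n)$ for every voter with positive stake at $z$. Then these voters have $v_i\ge(1-\theta)(v_i+\varepsilon)$, and no coalition $\frac{\alpha}{1-\theta}$-blocks $v$ at $z$.*

## 3 WHY A LOGARITHMIC FACTOR AND MEMORY ARE NECESSARY

We first strengthen the impossibility of exact population shares to a quantitative bound that applies to all policies.

**Theorem 3.1.**

*(i) For all $n\ge2$, $H\ge2$ and $\Gamma\ge1$, there is an approval election with stake ratio at most $\Gamma$ whose persistent $\alpha$-Core is empty unless $\alpha=\Omega(\min\{H,\log(n\Gamma)\})$.*

*(ii) As $n\to\infty$ and $H/\ln n\to\infty$, there are deterministic approval elections whose persistent $\alpha$-Core is empty unless $\alpha\ge(1-o(1))\ln(nH)$. In these elections, every policy in the persistent $\alpha$-Core costs some voter at least a fraction $(1-o(1))\ln(nH)/\alpha$ of her utility under a Nash-optimal policy.*

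*Proof sketch.* The election selects a prize that is paid at the end to a small set of voters. In each round, the current prize can be replaced by a slightly smaller prize for any other voters. Those excluded from the current prize form almost the whole electorate, so they can always demand a $1/\alpha$ share of what is still available. Meeting these demands uses about $1/\alpha$ of the total probability each time the available prize shrinks by a factor $e$. See Appendix B.1.

Randomized Markov policies attain every feasible ex-ante profile. For persistent guarantees, however, they are much weaker than general policies.

**Theorem 3.2.** *For every $n\ge2$, there is an approval election with $H=3$ and $\Gamma=1$ in which no randomized Markov policy is in the persistent $\alpha$-Core for $\alpha<n/4$.*

The same state can be reached on behalf of many different voters, and a Markov policy cannot remember whom it came to serve. See Appendix B.2 for the proof.

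## 4 RECALL POLICIES

We now show that remembering one plan is enough. A *recall rule* specifies, for every state $z$ and plan $\sigma$, replacement plans $\sigma_j$ with probabilities $p_j$ of total $p\le1$. The resulting *recall policy* keeps an incumbent plan. On arriving at $z$ with incumbent $\sigma$, it replaces $\sigma$ by $\sigma_j$ with probability $p_j$. It then selects the alternative prescribed by the plan in force.

Let $V(z,\sigma)$ be the continuation profile of this policy before the recall decision. Let $V^+(z,\sigma)$ be the profile after that decision when $\sigma$ is in force. Then $V$ vanishes at terminal states, and
$$V(z,\sigma)=(1-p)V^+(z,\sigma)+\sum_jp_jV^+(z,\sigma_j),\qquad V^+(z,\sigma)=a(z,\sigma(z))+\mathbb E\,V(z',\sigma),\tag{1}$$
where $z'\sim P(\cdot\mid z,\sigma(z))$.

Conditional on a reached history ending at $z$, the continuation profile is a convex combination of the vectors $V(z,\sigma)$. By convexity, a bound on $\mathrm{PF}_z(V(z,\sigma)+\varepsilon)$ for all plans therefore holds after every such history. It holds whether or not the voters observe the incumbent.

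**Theorem 4.1.** *Suppose all stakes are at most $M$. Let $\varepsilon>0$, $\delta\in(0,\frac12]$ and*
$$\alpha\ge8+\frac8\delta\ln\Big(1+\frac{2M}{\varepsilon}\Big).$$
*There is a recall rule such that, for every state $z$ and plan $\sigma$,*
$$\mathrm{PF}_z(V(z,\sigma)+\varepsilon)\le\alpha\qquad\text{and}\qquad V(z,\sigma)\ge(1-\delta)V^\sigma(z)-\varepsilon/2.$$
*Hence the recall policy is in the persistent $(\alpha,\varepsilon)$-Core, whatever its initial plan. For rational data, the rule can be evaluated at any $(z,\sigma)$ in polynomial time.*

*Proof sketch.* Fix the incumbent and work backward in time, tracking the utility that voters can expect from later recalls alone. Add recall probability at a state only while this utility violates the target ratio. Each unit of recall probability raises the logarithm of the tracked Nash welfare by $\Omega(\alpha)$, and this logarithm lies in an interval of length $O(\log(1+M/\varepsilon))$. The accumulated recall probability thus has an exponential tail, so every plan delivers almost all of its value. In particular, so do the replacement plans. We can therefore credit them at a fixed discount without simulating their own recalls, which keeps the computation polynomial. See Appendix C.1.

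A randomized Markov policy $\pi_0$ is a lottery over plans, obtained by drawing its choices at all states in advance. We can use this lottery to select the first incumbent. A change of measure then removes the additive error (Appendix C.2).

**Corollary 4.2.** *For every election, randomized Markov policy $\pi_0$ and $\delta\in(0,\frac12]$, there is a polynomial-time recall policy $\pi$ in the persistent $O(\delta^{-1}\log(n\Gamma/\delta))$-Core with $U(\pi)\ge(1-\delta)U(\pi_0)$.*

If $\pi_0$ is Nash-optimal, then $\pi$ is also within a factor $1/(1-\delta)$ of the fractional Core at the initial state. Thus, the factor-$n$ loss caused by exact population shares disappears once the shares are relaxed logarithmically. For short horizons, a simpler rule is better (Appendix C.3).

**Proposition 4.3.** *Every election has a recall policy in the persistent $H$-Core.*

Theorem 3.1(i), Corollary 4.2 with $\delta=\frac12$, and Proposition 4.3 determine the optimal factor.

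**Corollary 4.4.** *For $n,H\ge2$ and $\Gamma\ge1$, the best factor $\alpha$ for which every election with $n$ voters, horizon $H$ and stake ratio at most $\Gamma$ has a nonempty persistent $\alpha$-Core is $\Theta(\min\{H,\log(n\Gamma)\})$.*

**Unknown transitions.** Population shares, unlike inherited claims, need not be estimated. Suppose Theorem 4.1 is applied to an estimate of an approval election whose transition rows have $L_1$ error at most $2\varepsilon/H^2$. By coupling trajectories, every continuation utility of every policy changes by at most $\varepsilon$. Writing hats for estimated values, we have $y_i/(V_i+2\varepsilon)\le1+\hat y_i/(\hat V_i+\varepsilon)$. The same rule is therefore in the persistent $(\alpha+1,2\varepsilon)$-Core of the true election.

## 5 THE EXACT TRADE-OFF UNDER DETERMINISTIC TRANSITIONS

For deterministic approval elections, we match Theorem 3.1(ii), including its leading constant.

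**Theorem 5.1.** *Consider a deterministic approval election with $\Lambda=\ln(nH)\ge2$. For every $\delta\in(0,1)$ and randomized Markov policy $\pi_0$, there is a polynomial-time recall policy $\pi$ in the persistent $\alpha$-Core with*
$$\alpha=\frac{\Lambda}{\delta}+O\!\left(\frac1{\delta(1-\delta)}\ln\frac{\Lambda}{\delta(1-\delta)}\right).$$
*Whichever initial plan is drawn from $\pi_0$, it is carried out without any recall with probability at least $1-\delta$. In particular, $U(\pi)\ge(1-\delta)U(\pi_0)$.*

*Proof sketch.* Under deterministic transitions, the largest attainable Nash welfare never increases along a trajectory. A plan adopted when little welfare remains therefore faces few recalls. We credit each replacement at a rate that decreases linearly in the logarithm of the welfare still attainable, and prove an invariant showing that the replacement survives at least at that rate. See Appendix D.

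For fixed $\delta$, the factor is $\ln(nH)/\delta+O(\log\log(nH))$. Taking $\delta=1-\Lambda^{-1/2}$ gives $(1+o(1))\ln(nH)$. By Theorem 3.1(ii), both bounds are optimal up to a factor $1+o(1)$ as $n\to\infty$ and $H/\ln n\to\infty$. In the worst case, the product of the proportionality factor and the relative utility loss is thus $\ln(nH)$.

## 6 COMPARISON WITH CLASSICAL TEMPORAL VOTING

In a classical election, persistent proportionality asks for an approximate Core guarantee on every suffix of the rounds. This already has a cost, but an exponentially smaller one.

**Theorem 6.1.**

*(i) Every classical approval election has a randomized Markov policy in the persistent $\alpha$-Core with $\alpha=4+4\ln\min\{H,\ln(1+4nH^2)\}$.*

*(ii) For every integer $d\ge1$, there is a classical approval election with $n=d2^d$ and $H=2^{2^{d+2}}-1$ whose persistent $(d/16)$-Core is empty.*

*Hence the worst-case factor, as a function of $nH$, is $\Theta(\log\log(nH))$.*

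*Proof sketch.* For (i), minimax duality reduces the problem to a weighted average over suffixes. We mix the policy maximizing the corresponding average of log-Nash welfares with a backward greedy policy. Each gives its own bound on what a deviation can gain in a round, and summing the smaller of the two yields the logarithm of the greedy guarantee. For (ii), $d$ groups compete in every round on $d$ different time scales, while a deviation can serve them in disjoint periods. See Appendix E.

## 7 CONCLUSION AND FUTURE WORK

Population shares can be honored after every history of a Markov temporal election up to a logarithmic factor, by an efficient policy that remembers one plan and sacrifices little utility. The order of the factor is optimal for all parameters, and its leading constant is optimal for deterministic approval elections. Like the fractional Core itself, these guarantees concern expected utilities.

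We have not determined the leading constants for stochastic or classical elections. The dependence on $n$ in Theorems 3.1 and 3.2 uses exponentially many states, and it would be useful to know the optimal factors as functions of the number of states.

## A OMITTED PROOF FOR SECTION 2

*Proof of Lemma 2.2.* If $S$ $(\alpha,\varepsilon)$-blocks via $y$, then $y_i/(v_i+\varepsilon)>\alpha n/|S|$ for all $i\in S$. Hence $\mathrm{PF}_z(v+\varepsilon)>\alpha$, which proves (i).

For (ii), taking voter $i$'s favorite profile gives $M_i(z)\le\alpha n(v_i+\varepsilon)$. If $M_i(z)>0$, it follows that $\varepsilon\le\theta(v_i+\varepsilon)$, which is the first claim. Every member of a blocking coalition has positive stake. A coalition that $\frac\alpha{1-\theta}$-blocks would therefore also $(\alpha,\varepsilon)$-block. □

## B OMITTED PROOFS FOR SECTION 3

### B.1 Proof of Theorem 3.1

Fix integers $k\ge1$ with $2k\le n$, $D\ge1$, and $kD\ge m_1>\dots>m_T\ge1$. A *prize of mass $m$* is a vector in $\{0,\dots,D\}^n$ with sum $m$ and at most $k$ nonzero entries.

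The *prize election* has $T$ selection rounds without approvals. Round 1 installs any prize of mass $m_1$. Each round $t\in\{2,\dots,T\}$ either keeps the current prize or installs any prize of mass $m_t$ in its place. Then come $D$ payment rounds with one alternative each. In the $j$th of them, voter $i$ approves if her entry in the final prize is at least $j$. The state records the round and the current prize. Put
$$\beta=\frac{n-2k+1}{n},\qquad\Xi=\sum_{t=2}^T\Big(1-\frac{m_t}{m_{t-1}}\Big).$$

**Lemma B.1.** *A Nash-optimal policy of the prize election gives every voter $m_1/n$. If $\pi$ is in the persistent $\alpha$-Core, then*
$$\alpha\ge\beta(1+\Xi)\qquad\text{and}\qquad\sum_iU_i(\pi)\le\Big(1-\frac{\beta\Xi}{\alpha}\Big)m_1.$$

*Proof.* Let $Y_t=\{y\in[0,D]^n:\sum_iy_i=m_t\}$. A vertex of $Y_t$ has at most one entry outside $\{0,D\}$. It is therefore integral and has at most $\lceil m_t/D\rceil\le k$ nonzero entries, so it is a prize. Thus $Y_t\subseteq K(z)$ at every state $z$ of round $t\le T$. Total utility never exceeds $m_1$, so the Nash-optimal profile is the uniform point of $Y_1$.

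Fix a reached history $\tau$ in round $t\le T$. Let $S_0$ consist of $n-k$ voters who receive nothing from the current prize; in round 1, take any $n-k$ voters. We claim that
$$\sum_{i\in S_0}V_i^\pi(\tau)\ge\beta m_t/\alpha.\tag{2}$$
Otherwise, the numbers $\alpha V^\pi_i(\tau)/\beta$ for $i\in S_0$ sum to less than $m_t$. Remove the $k-1$ largest, leaving a coalition $S$ of size $\beta n$. Each remaining number is less than $m_t/k\le D$. Hence some $y\in Y_t$ strictly exceeds all the remaining numbers, and $S$ $\alpha$-blocks via $y$. This proves (2).

Let $x_j$ be the probability that the final prize is installed in round $j$, and let $F_t=\sum_{j\ge t}m_jx_j$. The voters in $S_0$ receive utility only if the final prize is installed in round $t$ or later. Averaging (2) over histories gives $F_t\ge\beta m_t/\alpha$. Summation by parts yields
$$1=\sum_tx_t=\frac{F_1}{m_1}+\sum_{t=2}^TF_t\Big(\frac1{m_t}-\frac1{m_{t-1}}\Big)\ge\frac{F_1}{m_1}+\frac{\beta\Xi}{\alpha}.$$
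Since $F_1=\sum_iU_i(\pi)$ and $F_1/m_1\ge\beta/\alpha$, both conclusions follow. □

*Proof of Theorem 3.1.* In both parts, we pad the election to $H$ rounds by appending rounds without approvals.

(i) Replace the $D$ payment rounds by a single one, with the index $j\in[D]$ drawn uniformly by the last transition. This divides all continuation utilities in the selection rounds by $D$, so the bound on $\alpha$ is unchanged. All positive stakes now lie in $[1/D,1]$, so the stake ratio is at most $D$. Take
$$D=\lfloor\Gamma\rfloor,\qquad k=\lceil n/4\rceil,\qquad T=\min\{H-1,\,1+\lfloor\log_2(kD)\rfloor\},\qquad m_t=2^{T-t}.$$
Then $2k\le n$, $\beta\ge\frac{n-1}{2n}\ge\frac14$ and $\Xi=(T-1)/2$. Hence $\alpha\ge(T+1)/8=\Omega(\min\{H,\log(n\Gamma)\})$.

(ii) Let $\Lambda=\ln(nH)$, $k=\lceil n/\ln n\rceil$, $D=\lceil H/2\rceil$ and $J=\lfloor\min\{\Lambda,H/(8\Lambda)\}\rfloor$. Then $\beta\to1$ and $J\to\infty$.

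Starting from $m=J$, repeatedly replace $m$ by $m+\lceil m/J\rceil$ for as long as the result is at most $kD$. List the values in decreasing order as $m_1,\dots,m_T$. Consecutive ratios lie in $[1+1/J,\,1+2/J]$. For large parameters, this gives $T\le1+2J\Lambda\le H-D$ and $m_1>kD/3$. Using $1-1/x\ge(\ln x)/x$,
$$\Xi\ge\frac{\ln(m_1/J)}{1+2/J}\ge\frac{\Lambda-O(\ln\Lambda)}{1+2/J}=(1-o(1))\Lambda.$$
Both claims now follow from Lemma B.1. □

### B.2 Proof of Theorem 3.2

Let $k=\lceil n/2\rceil$. Round 1 leads to a uniformly random set $C\subseteq N$ of size $k-1$. In round 2, the policy selects a voter $j\notin C$ and moves to the state given by the unordered set $C\cup\{j\}$. In round 3, it selects a member of this set, who alone approves the selection. All stakes are 0 or 1, so $\Gamma=1$.

Fix a Markov policy, and let $w_{C,j}$ be its probability of selecting $j$ at the state $C\cup\{j\}$. The pairs $(C,j)$ correspond to the pairs consisting of a $k$-set and one of its members. The average of $w_{C,j}$ is therefore $1/k$, and some $C$ satisfies $\sum_{j\notin C}w_{C,j}\le(n-k+1)/k$.

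The state $C$ is reached. If $q_j$ is the probability of selecting $j$ there, voter $j\notin C$ has continuation utility $q_jw_{C,j}$ and stake 1. If no singleton $\alpha$-blocks, then $q_jw_{C,j}\ge1/(\alpha n)$ for every $j\notin C$. By Cauchy–Schwarz,
$$\frac{(n-k+1)^2}{\alpha n}\le\Big(\sum_{j\notin C}\sqrt{q_jw_{C,j}}\Big)^2\le\frac{n-k+1}{k}.$$
Thus $\alpha\ge k(n-k+1)/n\ge n/4$. □

## C OMITTED PROOFS FOR SECTION 4

### C.1 Proof of Theorem 4.1

Put $\varepsilon'=\varepsilon/2$, $R=1+M/\varepsilon'$ and $\kappa=\alpha/4-1$, so that $\kappa\delta\ge2\ln R$. Let $G(u)=(\prod_iu_i)^{1/n}$, a concave function. Throughout, ties between plans are broken by a fixed rule.

**Construction.** Fix a plan $\sigma$. We define a vector $u(z)$ and a *hazard* $\eta(z)\ge0$ at every state by backward induction. At terminal states, $u(z)=\varepsilon'\mathbf 1$. At any other state, start from $u=\mathbb E\,u(z')$, where $z'\sim P(\cdot\mid z,\sigma(z))$, and from $\eta=0$. While $\mathrm{PF}_z(u)>\alpha$, perform the following step.

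1. Find a plan $\sigma_j$ attaining $\mathrm{PF}_z(u)$, and put $b_j=(1-\delta)V^{\sigma_j}(z)+\varepsilon'$.
2. Let $t$ be the largest number of the form $2^s$, $s\in\mathbb Z$, with $tb_j\le u$.
3. Replace $u$ by $(u+tb_j)/(1+t)$, and increase $\eta$ by $\ln(1+t)$.

The step size follows Garg & Könemann (2007). Let $u(z)$ and $\eta(z)$ be the final values. Unrolling the steps gives
$$u(z)=e^{-\eta(z)}\,\mathbb E\,u(z')+\sum_jp_jb_j,\qquad p_j\ge0,\qquad\sum_jp_j=1-e^{-\eta(z)}.\tag{3}$$
At $(z,\sigma)$, the rule switches to $\sigma_j$ with probability $p_j$. This definition does not refer to the rule for any other incumbent.

**Progress of one step.** Every vector $u$ lies in $[\varepsilon',M+\varepsilon']^n$, because it is a convex combination of vectors in this box. In a step, let $x=\operatorname{avg}_i(tb_{j,i}/u_i)$. The loop condition gives $x\ge t(1-\delta)\alpha\ge t\alpha/2$, and maximality of $t$ gives $x>1/(2n)$. Since $\ln(1+s)\ge s/2$ on $[0,1]$, the step increases $\ln G(u)$ by
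$$\operatorname{avg}_i\ln\Big(1+\frac{tb_{j,i}}{u_i}\Big)-\ln(1+t)\ \ge\ \frac x2-t.$$

As $\alpha\ge8$, this is at least $x/4>1/(8n)$. The loop therefore ends within $8n\ln R$ steps. The increase is also at least $\kappa t\ge\kappa\ln(1+t)$. Together with concavity, this gives
$$G(u(z))\ \ge\ e^{\kappa\eta(z)}\,G(\mathbb E\,u(z'))\ \ge\ e^{\kappa\eta(z)}\,\mathbb E\,G(u(z')).\tag{4}$$

**Every plan delivers almost its value.** Let $z=z_h,z_{h+1},\dots,z_{H+1}$ be the random trajectory of $\sigma$ in the absence of recalls. Iterating (4) yields
$$\mathbb E\exp\Big(\kappa\sum_{l=h}^H\eta(z_l)\Big)\le\frac{G(u(z))}{\varepsilon'}\le R.$$
Let $T$ be the first round with $\sum_{l=h}^T\eta(z_l)>\delta$, and let $T=H+1$ if there is none. Markov's inequality gives $\Pr[T\le H]\le Re^{-\kappa\delta}\le1/R$.

Couple the recall policy with this trajectory until its first recall, using independent coins for the recall decisions. Conditional on the trajectory, for every round $l<T$, the probability of no recall up to and including round $l$ is at least $e^{-\delta}\ge1-\delta$. This remains true if the recall decision in round $h$ is skipped. Utilities are nonnegative and $T$ is a stopping time. Hence both $V(z,\sigma)$ and $V^+(z,\sigma)$ are at least
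$$(1-\delta)\,\mathbb E\sum_{l=h}^{T-1}a(z_l,\sigma(z_l))=(1-\delta)\big(V^\sigma(z)-\mathbb E\,V^\sigma(z_T)\big)\ge(1-\delta)V^\sigma(z)-\varepsilon',\tag{5}$$
where we used $\mathbb E\,V^\sigma(z_T)\le M/R\le\varepsilon'$. This proves the second inequality of the theorem for every plan.

**Proportionality.** We show by backward induction that $V(z,\sigma)+\varepsilon\ge u(z)$. This holds at terminal states. At any other state, (1) and the induction hypothesis give $V^+(z,\sigma)+\varepsilon\ge\mathbb E\,u(z')$. Applying (5) to $\sigma_j$ gives $V^+(z,\sigma_j)+\varepsilon\ge b_j$. Comparing (1) with (3) completes the induction. By the stopping condition,
$$\mathrm{PF}_z(V(z,\sigma)+\varepsilon)\le\mathrm{PF}_z(u(z))\le\alpha.$$

**Running time.** For one incumbent, the construction uses $O(1+n\ln R)$ Bellman passes per state. Each $t$ lies in $[1/(2R),1]$. All vectors $u$ and probabilities $p_j$ have a common denominator formed from polynomially many input denominators and the integers $1+1/t$, one for each step. Their encoding lengths are therefore polynomial. □

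### C.2 Proof of Corollary 4.2

We rescale the election by a Doob transform. Let $m(z)=\sum_iM_i(z)$. Bellman's inequality for each voter gives $m(z)\ge\sum_{z'}P(z'\mid z,c)\,m(z')$ for every alternative $c$. On the states with $m(z)>0$, define
$$\tilde a(z,c)=\frac{a(z,c)}{m(z)},\qquad\tilde P(z'\mid z,c)=P(z'\mid z,c)\,\frac{m(z')}{m(z)},$$
and send the remaining probability to a chain of states without utility.

A recall rule for the new election defines one for the original election, with no recalls where $m(z)=0$. At those states all utilities vanish and no coalition blocks. At the other states, backward induction in (1) gives
$$\tilde V(z,\sigma)=V(z,\sigma)/m(z),\qquad\tilde V^\sigma(z)=V^\sigma(z)/m(z).$$
In particular, all new stakes are at most 1.

Apply Theorem 4.1 to the new election with $M=1$, with $\theta=\delta/2$ in place of $\delta$, and with
$$\varepsilon=\Big(\frac{\theta^2}{14n^2\Gamma}\Big)^2,\qquad\alpha_0=\Big\lceil8+\frac8\theta\ln\Big(1+\frac2\varepsilon\Big)\Big\rceil=O\Big(\frac1\delta\log\frac{n\Gamma}\delta\Big).$$
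In the original election, we obtain
$$\mathrm{PF}_z\big(V(z,\sigma)+\varepsilon m(z)\big)\le\alpha_0,\qquad V(z,\sigma)+\varepsilon m(z)\ge(1-\theta)V^\sigma(z).$$

Since $\ln(1+x)\le\sqrt x$ and $\theta\le\frac14$, we have $\varepsilon\alpha_0\le14\sqrt\varepsilon/\theta=\theta/(n^2\Gamma)$. A voter with positive stake has $m(z)\le n\Gamma M_i(z)$, and hence $\varepsilon m(z)\le\theta M_i(z)/(\alpha_0n)$. Lemma 2.2(ii), applied with $\varepsilon m(z)$ in place of $\varepsilon$, shows that the policy is in the persistent $\frac{\alpha_0}{1-\theta}$-Core. For these voters, it also gives
$$V_i(z,\sigma)\ge(1-\theta)^2V_i^\sigma(z)\ge(1-\delta)V_i^\sigma(z).$$
This inequality is trivial for voters with zero stake. Averaging over the initial plan proves $U(\pi)\ge(1-\delta)U(\pi_0)$. □

### C.3 Proof of Proposition 4.3

At each state $z$, let $y^*(z)\in K(z)$ maximize the product of the utilities of the voters with positive stake. First-order optimality gives $\sum_{i:M_i(z)>0}y_i/y_i^*(z)\le n$ for all $y\in K(z)$, so no coalition 1-blocks $y^*(z)$.

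We use reservoir sampling (Vitter, 1985). In round $h$, with probability $1/h$, replace the incumbent by a draw from a lottery over plans with profile $y^*(z)$. The new plan survives to the end with probability $\prod_{l=h+1}^H(1-1/l)=h/H$, independently of its trajectory. Hence $V(z,\sigma)\ge y^*(z)/H$ for all $z$ and $\sigma$, and no coalition $H$-blocks after any reached history. □

## D OMITTED PROOFS FOR SECTION 5

Write $\bar\delta=1-\delta$. We first prove a version for cardinal utilities.

**Lemma D.1.** *Consider a deterministic election with stakes at most $M$. Let $\varepsilon>0$, $\delta\in(0,1)$, $\theta\in(0,1]$ and $\alpha\ge1$, and suppose that $L_0$ and $L$ satisfy*
$$L_0\ge1+\ln\frac{2\alpha}{\bar\delta},\qquad L\ge\ln\Big(1+\frac M\varepsilon\Big)+1+L_0,\qquad\alpha\ge(1+\theta)\Big(\frac L\delta+\frac{2L_0}{\bar\delta}\Big).\tag{6}$$
*There is a recall rule such that, from every $(z,\sigma)$, no recall ever occurs with probability at least $\bar\delta$, and $\mathrm{PF}_z(V(z,\sigma)+\varepsilon)\le\alpha$. For rational data, it can be evaluated in time polynomial in the input length, $L$ and $1/\theta$.*

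*Proof.* Define
$$\rho(w)=\operatorname{avg}_i\ln(w_i/\varepsilon),\qquad r(z)=\max_{y\in K(z)}\rho(y+\varepsilon),\qquad\psi(x)=1-\delta x/L.$$
If $z'$ is reachable from $z$, then every profile in $K(z')$ is dominated by one in $K(z)$, because transitions are deterministic. In particular, $r(z')\le r(z)$.

Fix rationals $\ell(z)\in[r(z),r(z)+1]$. They can be found in polynomial time by concave maximization over occupancy measures. Put $s(z)=\psi(\ell(z)+L_0)$. By (6), $\ell(z)+L_0\le L$, so $s(z)\in[\bar\delta,1]$. Also, $\alpha\bar\delta\ge1$.

**Construction.** Fix $\sigma$. We define a vector $w(z)$ and a number $Q(z)$ by backward induction, with $w=\varepsilon\mathbf 1$ and $Q=1$ at terminal states. At a state $z$ whose successor under $\sigma$ is $z'$, start from $w=w(z')$ and $Q=Q(z')$. While $A:=\mathrm{PF}_z(w)>\alpha/Q$, perform the following step.

1. Find a plan $\sigma_j$ attaining $A$, and put $y_j=V^{\sigma_j}(z)$.
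2. Let $\gamma_j$ be the largest integer power of two with $\gamma_jy_j\le\theta w$, and put $q_j=\gamma_j/s(z)$.
3. Replace $w$ by $w+\gamma_jy_j$ and $Q$ by $Q+q_j$.

Let $w(z)$ and $Q(z)$ be the final values. At $(z,\sigma)$, the rule switches to $\sigma_j$ with probability $q_j/Q(z)$ and keeps $\sigma$ with probability $Q(z')/Q(z)$. The probability of no recall from $(z,\sigma)$ telescopes to $1/Q(z)$.

**Invariant.** We claim that, throughout the computation at $z$,
$$\rho(w)\le r(z)+L_0\qquad\text{and}\qquad Q\le1/\psi(\rho(w)).\tag{7}$$
These inequalities imply $Q\le1/\bar\delta$. They hold at terminal states, and they are inherited from $z'$ because $r(z')\le r(z)$. Consider a step from $(w,Q)$ to $(w',Q')$. Drop the index $j$ of this step, and write $\rho=\rho(w)$ and $\rho'=\rho(w')$.

For the first inequality, note that $\gamma A\le\theta\le1$. Thus $q\le1/(A\bar\delta)<Q/(\alpha\bar\delta)\le Q$, and $Q'\le2/\bar\delta$. The vector $w'-\varepsilon$ is a nonnegative combination of profiles dominated by points of $K(z)$, with total coefficient at most $Q'$. Hence $w'\le Q'(y+\varepsilon)$ for some $y\in K(z)$. It follows that
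$$\rho'\le r(z)+\ln(2/\bar\delta)\le r(z)+L_0\le L.$$

For the second inequality, use $\ln(1+x)\ge x/(1+\theta)$ on $[0,\theta]$ to get $\rho'-\rho\ge\gamma A/(1+\theta)$. Therefore
$$\frac1{\psi(\rho')}-\frac1{\psi(\rho)}=\frac{\delta(\rho'-\rho)}{L\,\psi(\rho)\psi(\rho')}\ge\frac{\delta\gamma A}{(1+\theta)L\,\psi(\rho)^2}.$$
This is at least $q=\gamma/s(z)$, as required, provided that
$$\frac{s(z)A}{\psi(\rho)^2}\ge(1+\theta)\frac L\delta.\tag{8}$$
We verify (8) in two cases.

- If $A\ge\alpha/\bar\delta$, the left side is at least $\alpha$, and (6) applies.
- If $A<\alpha/\bar\delta$, concavity of the logarithm and $w\ge\varepsilon$ give $r(z)-\rho\le\ln(A+1)\le L_0-1$. Hence $\ell(z)+L_0\le\rho+2L_0$, and
$$\psi(\rho)\le s(z)+\frac{2\delta L_0}{L}\le s(z)\Big(1+\frac{2\delta L_0}{\bar\delta L}\Big).$$
Moreover, $A>\alpha/Q\ge\alpha\psi(\rho)$. The left side of (8) is thus at least $\alpha/\big(1+2\delta L_0/(\bar\delta L)\big)$, which is at least $(1+\theta)L/\delta$ by (6).

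This proves (7), and with it the bound on the probability of a recall.

Each step multiplies some coordinate of $w$ by more than $1+\theta/2$, and all coordinates stay in $[\varepsilon,\,2(M+\varepsilon)/\bar\delta]$. There are therefore $O(nL/\theta)$ steps along any path. Each step adds numbers of polynomial encoding length, which proves the running-time claim.

**Proportionality.** Suppose $\sigma_j$ is adopted at $z$ and leads to $z''$. By (7) for the plan $\sigma_j$, it is never recalled with probability at least $\psi(r(z'')+L_0)\ge s(z)$. Hence $V^+(z,\sigma_j)\ge s(z)y_j$. Multiplying (1) by $Q(z)$ gives
$$Q(z)V(z,\sigma)\ge Q(z')V(z',\sigma)+\sum_j\gamma_jy_j.$$
By induction, $Q(z)V(z,\sigma)\ge w(z)-\varepsilon$. As $Q(z)\ge1$, we obtain $V(z,\sigma)+\varepsilon\ge w(z)/Q(z)$. The stopping condition now yields
$$\mathrm{PF}_z(V(z,\sigma)+\varepsilon)\le Q(z)\,\mathrm{PF}_z(w(z))\le\alpha.\qquad\square$$

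*Proof of Theorem 5.1.* All positive stakes lie in $[1,H]$. Put $X=\Lambda/(\delta\bar\delta)$ and $\bar\alpha=\lceil CX^2\rceil$, where $C\ge1$ is an absolute constant chosen below. Set
$$\theta=\frac1{\lceil\Lambda\rceil},\qquad\varepsilon=\frac{\theta}{\bar\alpha n},\qquad L_0=\Big\lceil1+\ln\frac{2\bar\alpha}{\bar\delta}\Big\rceil,\qquad L=\Big\lceil\ln\Big(1+\frac H\varepsilon\Big)\Big\rceil+1+L_0,$$
and let $\alpha_0=(1+\theta)(L/\delta+2L_0/\bar\delta)$. With implied constants independent of $C$,
$$L_0=O(\ln(CX)),\qquad L=\Lambda+O(\ln(CX)),\qquad\alpha_0=\frac\Lambda\delta+O\Big(\frac{\ln(CX)}{\delta\bar\delta}\Big).$$
In particular, $\alpha_0=O(X\ln(CX))$, so $\alpha_0\le\bar\alpha$ for a sufficiently large $C$. Then (6) holds for $\alpha_0$ and $M=H$, and $\varepsilon\le\theta/(\alpha_0n)$.

Use the rule of Lemma D.1 with the initial plan drawn from $\pi_0$. By Lemma 2.2(ii), the policy is in the persistent $\frac{\alpha_0}{1-\theta}$-Core. Since $\theta\le1/\Lambda\le\frac12$, this factor is $\Lambda/\delta+O\big(\ln X/(\delta\bar\delta)\big)$. □

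## E OMITTED PROOFS FOR SECTION 6

### E.1 Proof of Theorem 6.1(i)

Let $K_t$ be the convex hull of the approval vectors in round $t$. A Markov policy is described by $x=(x_t)_t\in\prod_tK_t$. Put $\varepsilon=1/(4nH)$ and $L=\min\{H,\ln(1+H/\varepsilon)\}\ge1$, and define
$$W^h(x)=\varepsilon+\sum_{t\ge h}x_t,\qquad f_t(\lambda)=\max_{y\in K_t}\operatorname{avg}_i\lambda_iy_i.$$
The function $f_t$ is monotone and positively homogeneous. The proportional-fairness ratio in round $h$ is
$$\Phi_h(x)=\sum_{t\ge h}f_t\big(1/W^h(x)\big),$$
which is continuous and convex in $x$.

We will find $x$ with $\Phi_h(x)\le2(1+\ln L)$ for all $h$. Since $2(1+\ln L)\le2H$ and positive stakes are at least 1, Lemma 2.2(ii) with $\theta=\frac12$ then completes the proof. By the minimax theorem (Sion, 1958), it suffices to find, for each probability vector $b$ on $[H]$, a policy $x$ with $\sum_hb_h\Phi_h(x)\le2(1+\ln L)$. By continuity, we may assume $b>0$.

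**The greedy policy.** We run greedy Nash-welfare maximization (Freeman et al., 2017) backward in time. For $t=H,\dots,1$, choose $g_t\in K_t$ to maximize $\operatorname{avg}_i\ln W_i^t(g)$. First-order optimality and $1-1/s\le\ln s$ give
$$\gamma_t:=f_t\big(1/W^t(g)\big)=\operatorname{avg}_i\frac{g_{t,i}}{W_i^t(g)}\le\min\Big\{1,\ \operatorname{avg}_i\ln\frac{W_i^t(g)}{W_i^{t+1}(g)}\Big\}.$$
Hence $\sum_t\gamma_t\le L$. For $h\le t$, we have $W^h(g)\ge W^t(g)$, and so
$$f_t\big(1/W^h(g)\big)\le\gamma_t.\tag{9}$$

**The weighted policy.** Let $x^b$ maximize $\sum_hb_h\operatorname{avg}_i\ln W_i^h(x)$. Put $\lambda_t=\sum_{h\le t}b_h/W^h(x^b)$ and $\varphi_t=f_t(\lambda_t)$. By first-order optimality, $x^b_t$ attains $f_t(\lambda_t)$. Therefore
$$\sum_t\varphi_t=\sum_hb_h\operatorname{avg}_i\frac{W_i^h(x^b)-\varepsilon}{W_i^h(x^b)}\le1.$$
Write $b[h,t]=b_h+\dots+b_t$. Since $W^j\le W^h$ for $j\ge h$, we have $\lambda_t\ge b[h,t]/W^h(x^b)$. Thus
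$$f_t\big(1/W^h(x^b)\big)\le\varphi_t/b[h,t].\tag{10}$$

**Mixing.** Let $x=(g+x^b)/2$. Then $W^h(x)$ dominates both $W^h(g)/2$ and $W^h(x^b)/2$. By (9) and (10),
$$\sum_hb_h\Phi_h(x)\le2\sum_t\sum_{h\le t}b_h\min\Big\{\gamma_t,\frac{\varphi_t}{b[h,t]}\Big\}\le2\sum_t\int_0^1\min\Big\{\gamma_t,\frac{\varphi_t}s\Big\}\,ds.$$
The last step holds because the integrand is nonincreasing, and the intervals $(b[h+1,t],\,b[h,t]]$ are disjoint subintervals of $[0,1]$ with lengths $b_h$. Moving the sum inside the integral bounds the right side by
$$2\int_0^1\min\{L,1/s\}\,ds=2(1+\ln L).\qquad\square$$

### E.2 Proof of Theorem 6.1(ii)

**Construction.** There are $d$ groups of $2^d$ voters. Group $g\in[d]$ is divided into $2^g$ equal cells, indexed by residues modulo $2^g$. The rounds are divided into $T=2^{d+2}$ consecutive blocks, where block $j$ has $2^{T-j}$ rounds. Every round has $d$ alternatives. In block $j$, alternative $g$ is approved exactly by cell $j\bmod2^g$ of group $g$.

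**The deviation.** Let $T'=T-2^d+1\ge3T/4$, and consider the start of a block $t\le T'$. For each group $g$ and each offset $o\in\{2^{g-1},\dots,2^g-1\}$, call cell $(t+o)\bmod2^g$ of group $g$ *due in block $t+o$*. Half of every group is due. Different due cells have different offsets, and $t+o\le T$. A single continuation can therefore give every voter due in a block $j$ utility at least $2^{T-j}$.

**The policy's utilities.** Fix any policy. Let $X_{g,j}$ be the random fraction of block $j$ in which it selects alternative $g$, with $X_{g,j}=0$ for $j>T$. Then $\sum_{g,j}X_{g,j}=T$.

Since $o<2^g$, a cell of group $g$ that is due in block $j$ approves nothing in blocks $t,\dots,j-1$. Its realized utility from block $t$ onward is therefore $2^{T-j}Y_{g,j}$, where
$$Y_{g,j}=\sum_{l\ge0}2^{-l2^g}X_{g,\,j+l2^g}\le\sum_{l\ge0}4^{-l}X_{g,\,j+l2^g}.$$
For fixed $g$ and $o$,
$$\frac1{T'}\sum_{t=1}^{T'}Y_{g,t+o}\le\frac4{3T'}\sum_jX_{g,j}.$$

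A uniformly random due voter has a uniform group and, given the group, a uniform offset. The average of $Y$ over $t$ and over the due voters is thus at most $\frac{4T}{3dT'}<\frac2d$.

Hence there are a block $t$ and a reached history $\tau$ at its start for which the average of $\mathbb E[Y\mid\tau]$ over the due voters is less than $2/d$. At least half of these $n/2$ voters have $\mathbb E[Y\mid\tau]<4/d$. They form a coalition $S$ with $|S|/n\ge\frac14$, and the deviation gives each member more than $d/4$ times her continuation utility. Thus $S$ $(d/16)$-blocks. □
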